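\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\title{How Many Samples per Constraint?\\ An LPN-Based Threshold for Efficient Control\\ with a Linear $Q^*$ and One-Step Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The approximate linear program of a large Markov decision process (MDP) has too many constraints to be written down. A reduced linear program (RLP) keeps a sample of them, and has to simulate each retained state many times. The generalized reduced linear program (GRLP) averages constraints across states, and needs just one transition per state. We ask whether averaging can replace repeated simulation.

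We assume that the optimal action-value function $Q^*$ is linear in given bounded features with bounded weights, and that every transition distribution has bounded density relative to the sampling distribution. Polynomially many single transitions then determine a $\delta$-optimal policy, and an RLP finds one in polynomial time from about $\delta^{-2}$ transitions per state. Our main result is that the exponent $2$ cannot be lowered. For any $\gamma>0$, a polynomial time algorithm that uses $\delta^{-2+\gamma}$ transitions per visit to a state, times any polynomial in the other parameters, would solve learning parity with noise (LPN) in dimension $n$ in time $2^{O(\sqrt n\log n)}$. This holds with two actions, known rewards and adaptive exploration. With no hardness assumption, we show that any adaptive choice of aggregated constraints needs superpolynomially many constraints or superpolynomial precision.
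\end{abstract}

\section{Introduction}
Markov decision processes (MDPs) model sequential decisions under uncertainty. When the states are too numerous to list, approximate dynamic programming searches for the optimal value function in the span of a few features. The approximate linear program (ALP) \cite{ALP} turns this search into a convex problem with few variables, but with constraints for every state and action.

There are two established ways to shrink the ALP. The reduced linear program (RLP) \cite{CS} retains a random sample of the constraints. The generalized reduced linear program (GRLP) of Lakshminarayanan and Bhatnagar \cite{GRLP} retains nonnegative combinations of constraints, whose coefficients form the columns of a matrix $W$. Those authors point to reinforcement learning (RL) as a use for the GRLP, and they leave the tuning of $W$ as an open direction.

The difference between the two programs matters most in RL. An individual constraint contains an expectation over the next state, so estimating it to accuracy $\delta$ takes about $\delta^{-2}$ transitions \emph{from the same state}. An aggregated constraint can be estimated from one transition at each of many states, which is what trajectories and logged data provide. A good and efficiently computable $W$ would therefore remove the need to rewind the system.

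We show that in general this need cannot be removed, and we determine its size as a function of $\delta$. Throughout, $Q^*$ is linear in the features (Assumption~\ref{lin}) and the sampling distribution covers every transition (Assumption~\ref{cov}). Our contributions are the following.
\begin{enumerate}
\item We define $B$-fold access, in which each visit to a state allows $B$ independent transitions per action. It includes logged transitions and online trajectories ($B=1$), double sampling ($B=2$) and a local simulator (large $B$).
\item We prove that the threshold for polynomial time control is $B=\delta^{-2+o(1)}$, up to polynomial factors in the other parameters, unless LPN can be solved in time $2^{O(\sqrt n\log n)}$. The lower bound is the new part. It applies to all algorithms and uses two actions. The matching upper bound is a routine analysis of the RLP.
\item As the case $B=1$, we find that the guarantee of Xie and Jiang \cite{XJ} for batch RL under realizability alone cannot be attained in polynomial time for linear classes, under the same hypothesis on LPN.
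\item We prove unconditionally that no adaptive scheme for tuning $W$ succeeds with polynomially many columns known to inverse polynomial accuracy.
\end{enumerate}
Sections~\ref{mdp} and \ref{alpsec} give the setting and the earlier work. Section~\ref{main} states and discusses the results, and Section~\ref{hard} constructs the hard MDPs. Complete proofs are in the appendix.

\section{Markov Decision Processes (MDPs)}\label{mdp}
\textbf{The MDP Model:} There is a finite state space $S$, a set $A$ of $d$ actions, transition probabilities $p_a(s,s')$, rewards $g_a(s)\in[-1,1]$ and a discount factor $\alpha\in(0,1)$. See \cite{Puter} for background.

\noindent\textbf{Value Functions:} The expected discounted reward of a policy $u$ from the state $s$ is $J_u(s)$, and $J^*=\max_uJ_u$. The optimal action-value function $Q^*$ is the fixed point of the Bellman operator
\[
(TQ)(s,a)=g_a(s)+\alpha\sum_{s'}p_a(s,s')\max_{a'}Q(s',a'),
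\]
and $J^*(s)=\max_aQ^*(s,a)$. We fix a distribution $c$ with full support on $S$, and call $u$ \emph{$\delta$-optimal} if $c^\top(J^*-J_u)\le\delta$. We write $\mu$ for the law of $(s,a)$ when $s\sim c$ and $a$ is uniform.

\noindent\textbf{Linear Function Approximation:} The feature matrix $\Phi$ has a row $\phi(s,a)^\top\in[-1,1]^k$ for each state-action pair. The papers \cite{ALP,CS,GRLP} approximate $J^*$. We approximate $Q^*$, as is usual in RL, since a greedy action can then be chosen without a model.
\begin{assumption}\label{lin}
$Q^*=\Phi r^*$ for some $r^*\in\chi=[-1,1]^k$.
\end{assumption}
\noindent\textbf{Coverage:} The next condition is known as pushforward concentrability \cite{XJ,FKSX}.
\begin{assumption}\label{cov}
$p_a(s,s')\le\kappa\,c(s')$ for all $s,a,s'$.
\end{assumption}
An \emph{instance} is an MDP together with $\Phi$ and $c$ satisfying both assumptions. Its size is
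\[
N=\max\{k,\ d,\ \kappa,\ 1/(1-\alpha)\}.
\]

\section{Approximate Linear Programming}\label{alpsec}
For action-value features the ALP is
\begin{equation}\label{alp}
\min_{r\in\chi}\ \mu^\top\Phi r\quad\text{s.t.}\quad\Phi r\ge T\Phi r .
\end{equation}
Expanding the maximum in $T$ gives one linear constraint for each pair $(s,a)$ and each rule for choosing the next action. The RLP keeps all the constraints at a sample of states. A constraint of the GRLP is a nonnegative combination of the linear constraints. After scaling, it has the form
\begin{equation}\label{agg}
\E\big[w(s,a)\big(\phi(s,a)-\alpha\phi(s',a')\big)\big]^\top r\ \ge\ \E\big[w(s,a)g_a(s)\big].
\end{equation}
Here $(s,a)\sim\mu$, $s'\sim p_a(s,\cdot)$ and $a'\sim\pi(\cdot\mid s,a,s')$, and $w$ takes values in $[0,1]$. We call the pair $(w,\pi)$ a \emph{column} of $W$.

\subsection{Related Work}
\textbf{Constraint sampling and aggregation:} De Farias and Van Roy \cite{CS} analyze the RLP with a sampling distribution derived from an optimal policy. The error bounds of \cite{GRLP,LRALP} apply to a general $W$, and contain a term that measures its quality. Shariff and Szepesv\'ari \cite{Core} obtain an efficient planner from a simulator and a small set of core states. Aggregated Bellman constraints estimated from data appear in convex Q-learning \cite{LM} and in the test functions of Zanette and Wainwright \cite{ZW}.

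\noindent\textbf{Learning from single transitions:} The closest work is that of Xie and Jiang \cite{XJ}. Under Assumption~\ref{cov}, their tournament algorithm finds a near-optimal policy from independent transitions, given any finite class that approximately contains $Q^*$. Applied to a grid in $\chi$, it needs $\poly(N,1/\delta)$ transitions. It enumerates the class, and they note this inefficiency as a limitation. Under ordinary concentrability, realizability does not suffice even statistically \cite{FKSX}. Recent efficient algorithms use stronger conditions on the features, such as Bellman completeness \cite{LBC} or linearity of the values of all policies \cite{Zheng}. The use of two transitions from one state goes back to Baird \cite{Baird}.

\noindent\textbf{Other works:} Kane et al.\ \cite{KLLM,KLLMSW} prove computational hardness for linear optimal values without a coverage assumption. Their hardness persists with a simulator, so it does not concern resampling. Golowich, Moitra and Rohatgi \cite{GMR} use LPN to separate reward-free exploration from regression in block MDPs. The benefit of resets for exploration is studied in \cite{WWK,MFR,RF}. In our setting exploratory states are supplied, and regression is ordinary least squares.

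\noindent\textbf{Open Questions:} These works leave two questions under Assumptions~\ref{lin} and \ref{cov}.
\begin{itemize}
\item Can $W$ be tuned so that polynomially many aggregated constraints, estimated from data, yield a near-optimal policy?
\item How many transitions per state does a polynomial time algorithm of any kind need? Are two enough?
\end{itemize}

\section{The Resampling Threshold}\label{main}
A \emph{learner} is a randomized algorithm that is given $k,d,\kappa,\alpha$ and $\delta\in(0,1)$, and can evaluate $\phi$ and $g$. It \emph{succeeds} if it outputs a $\delta$-optimal policy with probability at least $2/3$. The policy may be randomized and need not be greedy for any $\Phi r$. The running time includes all requests for samples and the time for the policy to choose its first action.

\begin{definition}[$B$-fold access]
The learner may request a state drawn from $c$. For each occurrence of a state $s$ among the answers received so far, and each action $a$, it may also request up to $B$ independent draws from $p_a(s,\cdot)$. Requests may be made adaptively and in any order.
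\end{definition}

\begin{definition}[Aggregated access]
The learner adaptively chooses $m$ columns $(w,\pi)$. For each one it receives the $k+1$ coefficients of \eqref{agg}, each with an arbitrary error of size at most $\tau$. Its computation is unrestricted.
\end{definition}

\begin{definition}[LPN]
An oracle returns independent pairs $(\omega,y)$, with $\omega$ uniform in $\F_2^n$ and $y\in\{\pm1\}$. In the \emph{planted} case $\E[y\mid\omega]=\frac12(-1)^{\ip{\omega}{\zeta}}$ for a fixed, uniformly random $\zeta\in\F_2^n$. In the \emph{null} case $y$ is a fair sign independent of $\omega$. To solve LPN in dimension $n$ is to identify each case with probability at least $2/3$.
\end{definition}
This is LPN with noise rate $1/4$. The best known running time is $2^{O(n/\log n)}$ \cite{BKW}; see also \cite{BBTV}.

\subsection{Main Result}
\begin{theorem}\label{thm:main}
Consider instances satisfying Assumptions~\ref{lin} and \ref{cov}.
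\begin{enumerate}
\item[(i)] An RLP succeeds on every instance in time $\poly(N,1/\delta)$, using $B$-fold access with $B=\poly(N)\,\delta^{-2}\log(2/\delta)$.
\item[(ii)] Fix $\gamma\in(0,2]$ and $a_0\ge0$. Suppose that a learner succeeds on every instance with two actions in time $\poly(N,1/\delta)$, using $B$-fold access with $B\le N^{a_0}\delta^{-2+\gamma}$. Then LPN in dimension $n$ can be solved in time $2^{O(\sqrt n\log n)}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:agg}
There is a constant $c_0>0$ such that the following holds for infinitely many $N$. If $m$ and $1/\tau$ are both at most $N^{c_0\log N/(\log\log N)^2}$, then no learner with aggregated access succeeds on all two-action instances of size $N$ with $\delta=1/N$.
\end{theorem}

\begin{proof}[Proof sketch]
The hard MDP has many layers. Each layer has states that represent claims about secret keys. A true claim in layer $\ell$ has value $\lambda_\ell$, and a false claim has value $0$. We arrange that $\lambda_\ell$ decreases geometrically, so that the last layer can reveal which claims are true with a negligible bias.

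A layer must therefore amplify the value of a true claim without revealing that it is true. It does so by offering a choice between passing the claim on and trying a lottery. For a false claim the lottery is worth $0$. For a true claim its value is a low-degree polynomial in hidden bits, and hence is linear in the features. This polynomial is usually tiny, but occasionally it beats passing, and this gives the amplification.

The value of the lottery is paid through two channels. The first leads to a state whose mean optimal value depends on an encrypted parity. This channel is hidden however often it is sampled, but its range is too small to pay for the rare large values. The second channel is a slightly biased coin, which pays the remainder. Repeated tosses reveal the moments of its bias. We randomize the bias so that its first $M$ moments differ from fixed constants only by parities of many hidden bits. Higher moments are invisible until $B$ approaches $\delta^{-2}$. LPN then lets us erase the keys one layer at a time.
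\end{proof}

\subsection{Result Discussion}
\textbf{Samples versus computation:} The table summarizes the picture under Assumptions~\ref{lin} and \ref{cov}. Factors $\poly(N)$ in $B$ are omitted. Both negative entries assume that LPN cannot be solved in time $2^{O(\sqrt n\log n)}$.
\begin{center}
\begin{tabular}{|l|c|c|}\hline
Transitions per visit & Polynomial samples & Polynomial time\\\hline
$B=1$ (logged data, trajectories) & yes \cite{XJ} & no\\\hline
$2\le B\le\delta^{-2+\gamma}$ & yes \cite{XJ} & no\\\hline
$B\ge\delta^{-2}\log(2/\delta)$ & yes & yes (RLP)\\\hline
\end{tabular}
\end{center}
Double sampling makes the squared Bellman error estimable, but it does not make control tractable. In the worst case, an efficient learner needs enough transitions from a single state to resolve its constraint nearly to the target accuracy.

\noindent\textbf{Tuning $W$:} Theorem~\ref{thm:agg} does not conflict with the error bounds of \cite{GRLP,LRALP}, which concern a given $W$. It says that a useful $W$ cannot always be found from the aggregated constraints themselves, even with no approximation error and unlimited computation.

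\noindent\textbf{Scope:} The lower bounds are quasi-polynomial, not exponential. If LPN requires time $2^{\Omega(n/\log n)}$, Theorem~\ref{thm:red} in the appendix gives a time lower bound of $N^{\Omega(\log N/(\log\log N)^3)}$, for $B\le(1-\alpha)^2\delta^{-2}$ and $\delta=1/\poly(N)$. In the hard instances $\kappa$ and $1/(1-\alpha)$ grow with $k$. We determine the exponent of $\delta$ in the threshold, and not its dependence on $N$. The lower bounds concern features for $Q^*$ only; they make no claim about learners that also have features spanning $J^*$.

\section{A Hard Family of MDPs with Two Actions}\label{hard}
The construction borrows several ideas. Values that decay geometrically across layers appear in \cite{WAS}. Hiding latent states by LPN appears in \cite{GMR}. The splitting of an LPN sample into blocks is described in \cite{BBTV}. The correlation of parity with threshold and rectifier functions is used in \cite{KKMS,GKK}, and priors with matching moments are used in \cite{LNS,CL}. What we add is a two-action amplifier that keeps $Q^*$ exactly linear and stays hidden under resampling.

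\noindent\textbf{Parameters:} Let $b\equiv2\pmod4$ be sufficiently large, and put
\[
t=\lceil\log_2(64b^2)\rceil,\qquad M=\lfloor b/t\rfloor,\qquad\eta=2^{-80b-2},\qquad\alpha=1-\eta,\qquad L=b^2/\eta.
\]
Let $\delta\le\eta$ be a power of $2$. For a vector $z$ of signs, $\bar z$ is the average of its entries and $z_U=\prod_{i\in U}z_i$. For $z$ uniform in $\{\pm1\}^b$, define
\[
\beta=\tfrac12\big(1+\E|\bar z|\big),\qquad\Delta=\tfrac14\,\E\big[|\bar z|\,z_1\cdots z_b\big].
\]
For $z$ uniform in $\{\pm1\}^{80b}$, define
\[
q(z)=\tfrac12(2\bar z)^t,\qquad\rho=\alpha^2\,\E\max\{1,\ \alpha\Delta q(z)/2\},\qquad\lambda_\ell=32\,\delta\rho^{1-\ell}.
\]
\begin{lemma}\label{lem:gain}
We have $1/(4b^2)\le\Delta\le1/4$, $\rho\ge1+\eta$ and $\lambda_{L+1}\le2^{-b^2}\lambda_1$.
\end{lemma}

Let $\D$ be the uniform distribution on the points $y_j=-\frac12+\frac jM$, $0\le j\le M$, and let $m_i$ be its $i$th moment. The next lemma supplies the random bias of the coin.
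\begin{lemma}\label{lem:mask}
There are finitely supported distributions $\D_z$, $z\in\{\pm1\}^{80b}$, computable in time $2^{O(b)}$, with the following properties.
\begin{enumerate}
\item[(a)] Every $F$ in the support of $\D_z$ satisfies $|F|\le2^t$ and $|q(z)-F|\le1$.
\item[(b)] Let $m_i(z)$ be the $i$th moment of $\D_z$. For $1\le i\le M$, the function $m_i(z)-m_i$ is a linear combination of monomials $z_U$ with $|U|\ge b$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Keys:} Draw independently and uniformly a target $\xi\in\{\pm1\}$ and, for $1\le\ell\le L$, vectors $\theta_\ell,\zeta_\ell\in\F_2^{b^2}$. Split $\theta_\ell$ into blocks $\theta_{\ell,1},\dots,\theta_{\ell,b}\in\F_2^b$. Identify $\F_2^b$ with the field of $2^b$ elements, and read $\zeta_\ell$ as a polynomial of degree less than $b$ over that field. Let $\vartheta_\ell=(\vartheta_{\ell,1},\dots,\vartheta_{\ell,80b})$ list its values at $80b$ fixed distinct points. This is a Reed--Solomon encoding, so
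\begin{equation}\label{rs}
\zeta_\ell\mapsto(\vartheta_{\ell,i})_{i\in U}\ \text{ is $\F_2$-linear and injective whenever }|U|\ge b.
\end{equation}

\noindent\textbf{Strings and claims:} A \emph{string} of length $j$ is a list $x=((x_i,\sigma_i))_{i\le j}$ with $x_i\in\F_2^b$ and $\sigma_i\in\{\pm1\}$. Its hidden bits under a key $\theta$ with $j$ blocks are
\[
z_i(x;\theta)=\sigma_i(-1)^{\ip{x_i}{\theta_i}} .
\]
A uniform string has uniform hidden bits under every key.

A \emph{claim} is one of two kinds of formal statement. The claims of age $0$ are ``$\xi=\sigma$'', for $\sigma=\pm1$. The claims of age $j\in\{1,\dots,L\}$ are ``$(-1)^{\ip{x}{\theta_{j,i}}}=\sigma$'', indexed by $i\le b$, $x\in\F_2^b$ and $\sigma=\pm1$. Put $v(C)=1$ if the claim $C$ is true, and $v(C)=0$ otherwise.

\noindent\textbf{States and transitions:} Every state has two actions. Rewards are zero unless stated, and the two actions agree unless they are described separately.
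\begin{enumerate}
\item The \emph{payoff states} $\oplus$ and $\ominus$ give rewards $1$ and $-1$, and lead to an absorbing state $\bot$. To \emph{toss a coin of bias $e$} is to move to $\oplus$ with probability $(1+e)/2$, and to $\ominus$ otherwise.
\item At the \emph{initial state} $s_0$, the action $\sigma\in\{\pm1\}$ leads to the claim state $(1,\text{``$\xi=\sigma$''})$.
\item There is a \emph{claim state} $(\ell,C)$ for each $1\le\ell\le L+1$ and each claim $C$ of age less than $\ell$. For $\ell\le L$ it leads to $(\ell,C,x)$, with $x$ a uniform string of length $80b$. For $\ell=L+1$ it tosses a coin of bias $\lambda_{L+1}v(C)/\alpha$.
\item At a \emph{lottery state} $(\ell,C,x)$, write $z=z(x;\vartheta_\ell)$. This state has a hidden number $F$, drawn once when the MDP is built, independently across states given the keys. Its law is $\D_z$ if $v(C)=1$, and $\D$ otherwise. Put $h=v(C)q(z)-F\in[-1,1]$.

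The action \emph{pass} leads to $(\ell+1,C)$. The action \emph{try} has reward $-\alpha^2\beta\lambda_{\ell+1}/2$. With probability $1/2$ it tosses a coin of bias $\varepsilon_\ell F$, where $\varepsilon_\ell=\alpha\Delta\lambda_{\ell+1}$. With probability $1/2$ it leads to the cipher state $[\ell,x']$. Here $x'$ is a string of length $b$, whose density relative to the uniform distribution is
\begin{equation}\label{cipher}
1+\frac h2\prod_{i=1}^bz_i(x';\theta_\ell).
\end{equation}
\item At a \emph{cipher state} $[\ell,x']$, with $x'=((x'_i,\sigma'_i))_{i\le b}$, the action $\sigma\in\{\pm1\}$ picks $i$ uniformly. It leads to the claim state $(\ell+1,\text{``$(-1)^{\ip{x'_i}{\theta_{\ell,i}}}=\sigma\sigma'_i$''})$.
\end{enumerate}
All biases lie in $[-1,1]$, because $2^t\lambda_1\le1$. The keys and the numbers $F$ affect only the transitions of \emph{try} and the coins of layer $L+1$.

\noindent\textbf{Choice of $c$:} Divide the states into groups. The lottery states with the same $(\ell,C)$ form a group, as do the cipher states with the same $\ell$. Every other state is a group by itself. Let $c(s_0)=1/2$. Spread the remaining mass equally among the other groups, and uniformly within each.

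\noindent\textbf{Choice of $\Phi$:} For a group with one state, take the indicator of each of its two state-action pairs. For a group of strings, take one feature for each action $a$, each set $U$ of at most $t$ positions, and each value of $(x_i)_{i\in U}$. This feature equals $\prod_{i\in U}\sigma_i$ at the pairs $(s,a)$ with $s$ in the group and with those $x_i$. It is zero elsewhere.

The states, the rewards, $c$ and $\Phi$ do not depend on the keys or on the numbers $F$, and the learner may know all of them.

\begin{lemma}\label{lem:valid}
Every MDP so constructed satisfies Assumptions~\ref{lin} and \ref{cov}. The size $N$ depends only on $b$, and $1/\eta\le N\le2^{O(b\log b)}$. Every $\delta$-optimal policy started at $s_0$ takes the action $\xi$ with probability at least $7/8$.
\end{lemma}

\section{Conclusion}
With a linear $Q^*$ and one-step coverage, single transitions carry enough information for near-optimal control, and sampled constraints give an efficient algorithm. We have shown that aggregated constraints of polynomial number and precision cannot replace the sampled ones. Unless LPN can be solved in time $2^{O(\sqrt n\log n)}$, no polynomial time method improves on the exponent $2$ in the RLP's $\delta^{-2}$ transitions per state, even with two actions. It remains open whether the running time below the threshold is quasi-polynomial or exponential, and whether two actions remain hard at a fixed discount factor.

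\appendix
\section{Proofs}
Inequalities that involve $b$ are asserted for all sufficiently large $b$.

\subsection{The construction}
\begin{proof}[Proof of Lemma~\ref{lem:gain}]
Let $Z=z_3+\dots+z_b$, which is even. The average of $z_1z_2|z_1+z_2+Z|$ over $z_1,z_2$ is
\[
\tfrac14\big(|Z+2|+|Z-2|-2|Z|\big)=\one\{Z=0\}.
\]
If $Z=0$, then $z_3\cdots z_b=(-1)^{(b-2)/2}=1$. Hence $\Delta=\Pr(Z=0)/(4b)$. Since $0$ is the most likely of the $b-1$ values of $Z$, the bounds on $\Delta$ follow.

At the all-ones vector of length $80b$ we have $q=2^{t-1}\ge32b^2$, so $\alpha\Delta q/2\ge2$. This vector has probability $4\eta$. Therefore $\rho\ge(1-2\eta)(1+4\eta)\ge1+\eta$, and $\rho^L\ge(1+\eta)^{b^2/\eta}\ge2^{b^2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mask}]
Let $E=\{z:|\bar z|>1/2\}$. Hoeffding's inequality gives $\Pr(E)\le2e^{-10b}$. For $z\in E$, let $\D_z$ be the point mass at $q(z)$. Outside $E$ we perturb $\D$ to cancel the effect of $E$ on the moments.

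The number $K$ of sets $U\subset\{1,\dots,80b\}$ with $|U|<b$ is at most $(80e)^b\le e^{5.4b}$. For $1\le i\le M$ we seek $f_i=\sum_{|U|<b}f_{i,U}z_U$ such that
\begin{equation}\label{orth}
\E\Big[z_V\Big(f_i(z)\one_{E^c}(z)+\big(q(z)^i-m_i\big)\one_E(z)\Big)\Big]=0\qquad\text{for all }|V|<b .
\end{equation}
This is a $K\times K$ linear system with matrix $I-X$, where $X_{VU}=\E[z_Vz_U\one_E]$. The absolute row sums of $X$ are at most $K\Pr(E)\le1/2$. Since $|q^i-m_i|\le2^{tM}\le2^b$, the right-hand sides are at most $2^b\Pr(E)$ in absolute value. So the system has a solution with $|f_{i,U}|\le2^{b+1}\Pr(E)$, and
\[
\|f_i\|_\infty\le2^{b+1}K\Pr(E)\le4e^{-3.9b}.
\]

Let $L_j(y)=\sum_{i=0}^ML_{j,i}y^i$ be the Lagrange polynomials for the nodes $y_0,\dots,y_M$. Their product formula gives $\sum_i|L_{j,i}|\le(3M/2)^M\le2^{tM}\le2^b$. For $z\notin E$, let $\D_z$ put on $y_j$ the mass
\[
\frac1{M+1}+\sum_{i=1}^ML_{j,i}f_i(z).
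\]
These masses are positive, because $4\cdot2^be^{-3.9b}<1/(M+1)$. Interpolation is exact up to degree $M$, so $\sum_jy_j^{i'}L_{j,i}=\one\{i=i'\}$ for $0\le i,i'\le M$. Hence the masses sum to $1$, and $m_i(z)=m_i+f_i(z)$ outside $E$. Part (b) is now exactly \eqref{orth}.

Outside $E$ both $|q(z)|$ and $|y_j|$ are at most $1/2$. On $E$ we have $F=q(z)$ and $|q(z)|\le2^{t-1}$. This gives (a). All computations are rational linear algebra of size $2^{O(b)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
The MDP is acyclic apart from $\bot$. We show by backward induction that
\[
J^*(\ell,C)=\lambda_\ell\,v(C).
\]
This is immediate for $\ell=L+1$. Suppose it holds for $\ell+1$. At a cipher state with hidden bits $z'=z(x';\theta_\ell)$,
\begin{equation}\label{qc}
Q^*([\ell,x'],\sigma)=\alpha\lambda_{\ell+1}(1+\sigma\bar z')/2 .
\end{equation}
So the optimal value there is $\alpha\lambda_{\ell+1}(1+|\bar z'|)/2$. Its mean under \eqref{cipher} is $\alpha\lambda_{\ell+1}(\beta+\Delta h)$. At a lottery state $s=(\ell,C,x)$ we therefore have
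\begin{align}
Q^*(s,\text{pass})&=\alpha\lambda_{\ell+1}v(C),\label{qp}\\
Q^*(s,\text{try})&=-\frac{\alpha^2\beta\lambda_{\ell+1}}2+\frac{\alpha\varepsilon_\ell F}2+\frac{\alpha^2\lambda_{\ell+1}(\beta+\Delta h)}2
=\frac{\alpha^2\Delta\lambda_{\ell+1}}2\,v(C)\,q(z).\label{qt}
\end{align}
The random number $F$ has cancelled. Taking the larger of the two values, averaging over $x$ and discounting once more gives $J^*(\ell,C)=\rho\lambda_{\ell+1}v(C)=\lambda_\ell v(C)$.

These formulas also show that $|Q^*|\le1$. Fix a group of strings and an action. By \eqref{qc}--\eqref{qt}, $Q^*$ is a polynomial of degree at most $t$ in the hidden bits. Its multilinear coefficients are at most $1$ in absolute value. Each monomial $z_U$ equals $\prod_{i\in U}\sigma_i$ times a sign determined by the key and $(x_i)_{i\in U}$. Assign the coefficient of $z_U$, multiplied by this sign, to the corresponding feature. At the remaining states use $Q^*$ itself as the weight. This proves Assumption~\ref{lin}.

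The number $G$ of groups is $O(L^2b2^b)=2^{O(b)}$. Thus $k\le2G(80b2^b+1)^t=2^{O(b\log b)}$. No transition gives a state more than $3/2$ times its probability under the uniform distribution on its group. So Assumption~\ref{cov} holds with $\kappa=3G$.

Finally, $Q^*(s_0,\sigma)=\alpha\lambda_1\one\{\sigma=\xi\}$. A policy that takes the action $-\xi$ at $s_0$ with probability $P$ loses at least $c(s_0)\alpha\lambda_1P\ge8\delta P$.
\end{proof}

\subsection{Simulating the two channels}
Densities in this subsection are relative to uniform distributions.

\begin{lemma}\label{lem:embed}
Let $\theta$ be a key whose blocks are known linear functions of $\zeta\in\F_2^{b^2}$. Suppose that $\zeta\mapsto(\theta_i)_{i\in U}$ is injective, and let $e\in[-1,1]$. From one LPN sample in dimension $b^2$, one can efficiently produce a string $x$ with the following law. It has density $1+\frac e2z_U(x;\theta)$ in the planted case with secret $\zeta$, and it is uniform in the null case.
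\end{lemma}
\begin{proof}
Write $\theta_i=G_i\zeta$. The map $(x_i)_{i\in U}\mapsto\sum_{i\in U}G_i^\top x_i$ is onto $\F_2^{b^2}$. Given a sample $(\omega,y)$, choose $(x_i)_{i\in U}$ uniformly among the preimages of $\omega$, and choose the other $x_i$ uniformly. Then all the $x_i$ are independent and uniform.

Draw an independent sign $\nu$ with mean $e$, and choose the $\sigma_i$ uniformly subject to $\prod_{i\in U}\sigma_i=\nu y$. We get $z_U=\nu y(-1)^{\ip{\omega}{\zeta}}$. Given all the $x_i$, this sign has mean $e/2$ in the planted case, and the $\sigma_i$ are uniform subject to its value. In the null case $\nu y$ is fair, so $x$ is uniform.
\end{proof}

The lemma simulates the cipher channel \eqref{cipher} exactly. We next simulate a lottery string jointly with $B$ tosses of its coin. Fix a layer $\ell$ and write $\varepsilon=\varepsilon_\ell$. Define two laws for $(x,o)$, where $o\in\{\pm1\}^B$. In both, $x$ is a uniform string of length $80b$, and given $x$ and $F$ the $o_j$ are independent with mean $\varepsilon F$. Under $P_1$ we draw $F\sim\D_{z(x;\vartheta_\ell)}$. Under $P_0$ we draw $F\sim\D$ independently of $x$. Thus $P_1$ describes a true claim and $P_0$ a false one.

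\begin{lemma}\label{lem:coins}
Suppose that $B\le\eta^2/\delta^2$. There is a sampler that uses at most one LPN sample and runs in time $\poly(B,2^b,\log(1/\delta))$, with the following output. In the null case its law is $P_0$. In the planted case with secret $\zeta_\ell$, its law is within total variation distance $2^{-2b^2/t}$ of $P_1$.
\end{lemma}
\begin{proof}
Let $e_i(o)$ be the $i$th elementary symmetric polynomial in $o$. Expanding $\prod_j(1+\varepsilon Fo_j)$ shows that the densities of $P_1$ and $P_0$ are
\[
\Lambda_1(z,o)=\sum_{i\ge0}\varepsilon^ie_i(o)\,m_i(z),\qquad\Lambda_0(o)=\sum_{i\ge0}\varepsilon^ie_i(o)\,m_i .
\]
Call $o$ \emph{typical} if $|\sum_jo_j|\le2b\sqrt B$. Under $P_0$, the mean of this sum given $F$ is at most $B\varepsilon\le\sqrt B$ in absolute value. By Hoeffding's inequality,
\begin{equation}\label{atyp}
P_0(o\text{ is not typical})\le2e^{-(2b-1)^2/2}\le2^{-b^2}.
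\end{equation}

Let $o$ be typical. For complex $w$ we have $|1+wo_j|^2\le\exp(2o_j\operatorname{Re}w+|w|^2)$. On the circle $|w|=1/(2b\sqrt B)$ this gives $|\prod_j(1+wo_j)|\le e^{3/2}<5$. Cauchy's estimate then gives $|e_i(o)|\le5(2b\sqrt B)^i$. Consequently the $i$th terms of $\Lambda_0$ and $\Lambda_1$ are at most $5\psi^i$ in absolute value, where
\[
\psi=2^t\varepsilon\cdot2b\sqrt B\le2^{t+6}b\,\eta\le2^{-50b}.
\]
In particular $\Lambda_0(o)\ge1-10\psi\ge1/2$.

Split $\Lambda_1-\Lambda_0$ into the terms with $i\le M$ and the rest. By Lemma~\ref{lem:mask}(b),
\begin{equation}\label{split}
\Lambda_1(z,o)=\Lambda_0(o)+\sum_{|U|\ge b}a_U(o)\,z_U+\mathrm{rem}(z,o),
\end{equation}
where the $a_U(o)$ do not depend on the key, and
\[
|\mathrm{rem}(z,o)|\le20\psi^{M+1}\le20\cdot2^{-50b^2/t}.
\]
The middle sum in \eqref{split} is at most $20\psi$ in absolute value for every $z$. Parseval's identity and the Cauchy--Schwarz inequality give
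\[
\sum_U|a_U(o)|\le2^{40b}\cdot20\psi\le1/4 .
\]

The sampler first draws $o$ with density $\Lambda_0$. If $o$ is not typical, it draws $x$ uniformly. Otherwise it selects the set $U$ with probability $2|a_U(o)|/\Lambda_0(o)$; these probabilities sum to at most $1$. If a set $U$ is selected, it draws $x$ by Lemma~\ref{lem:embed} with $e=\operatorname{sign}a_U(o)$, as \eqref{rs} permits. If no set is selected, it draws $x$ uniformly.

In the null case $x$ is uniform given $o$, so the output has law $P_0$. In the planted case its density at typical $o$ is $\Lambda_0(o)+\sum_Ua_U(o)z_U=\Lambda_1-\mathrm{rem}$. The total variation distance from $P_1$ is the mass by which the output law exceeds $P_1$. By \eqref{atyp} this is at most $20\cdot2^{-50b^2/t}+2^{-b^2}\le2^{-2b^2/t}$.
\end{proof}

\subsection{The reduction from LPN}
\begin{theorem}\label{thm:red}
Suppose that a learner succeeds on the instances of Section~\ref{hard} in time $R\le2^{b^2/t}$, using $B$-fold access with $B\le(1-\alpha)^2/\delta^2$. Then LPN in dimension $b^2$ can be solved in time $\poly(R,N,\log(1/\delta))$.
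\end{theorem}
\begin{proof}
We may assume that $B\le R$. Draw a random instance, run the learner, and let its policy choose an action at $s_0$. Say that the experiment is \emph{won} if this action is $\xi$. By Lemma~\ref{lem:valid}, it is won with probability at least $\frac23\cdot\frac78=\frac7{12}$. In the modified experiments below we stop the learner after time $R$, and use the action $+1$ if it has not produced an action.

\emph{Preliminary changes.} Draw a fresh $F$ at every occurrence of a lottery state. This matters only if some lottery state occurs twice. Each occurrence has a fresh uniform string, so that event has probability at most $R^22^{-80b^2}$. Also make the coins of layer $L+1$ fair. By Lemma~\ref{lem:gain} this changes the winning probability by at most $R2^{-b^2}$. Call the resulting experiment $H_0$. It is won with probability at least $7/12-o(1)$.

\emph{Erasing the layers.} For $\ell=L,L-1,\dots,1$ in turn, make the following two changes.
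\begin{enumerate}
\item[(A)] In layer $\ell$, draw the cipher strings uniformly instead of from \eqref{cipher}.
\item[(B)] In layer $\ell$, draw $F$ from $\D$ whether or not the claim is true.
\end{enumerate}
This defines experiments $H_1,\dots,H_{2L}$. In $H_{2L}$ the learner's view is independent of $\xi$, so the winning probability is $1/2$.

For each $j$ we give a simulator with access to an LPN oracle. It reproduces $H_j$ in the null case. In the planted case it reproduces $H_{j-1}$, up to total variation distance $R2^{-2b^2/t}$. It draws $\xi$ and all keys but one by itself, so it can tell whether the experiment is won.

\emph{Change (A) in layer $\ell$.} The later layers no longer use any key. Claims in layers up to $\ell$ have age less than $\ell$, so their truth does not involve $\theta_\ell$. Transitions out of a cipher state name a claim without evaluating it. Hence $\theta_\ell$ is used only in \eqref{cipher} for layer $\ell$.

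The simulator lets the LPN secret play the role of $\theta_\ell$. It knows $v(C)$, $z$ and $F$, and hence $h$, at each lottery occurrence in layer $\ell$. It produces every requested cipher string by Lemma~\ref{lem:embed}, with $U=\{1,\dots,b\}$, $e=h$ and a fresh LPN sample. The simulation is exact in both cases.

\emph{Change (B) in layer $\ell$.} After (A), the key $\zeta_\ell$ and the numbers $F$ of layer $\ell$ affect only the coins of that layer. At each lottery occurrence we may therefore draw the string together with $B$ tosses in advance. A toss is revealed whenever a request for \emph{try} ends in a payoff state. The joint law of the string and the tosses is $P_{v(C)}$, independently for each occurrence given the keys.

The simulator lets the LPN secret play the role of $\zeta_\ell$. It knows $v(C)$. It samples from $P_0$ directly when $v(C)=0$, and uses Lemma~\ref{lem:coins} when $v(C)=1$. There are at most $R$ occurrences, which gives the stated error.

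\emph{Distinguishing.} The errors of all the simulators sum to at most $2LR\,2^{-2b^2/t}\le2L\,2^{-b^2/t}=o(1)$, since $L=2^{O(b)}$. Choose $j$ uniformly from $\{1,\dots,2L\}$ and run simulator $j$. By telescoping, its winning probability in the planted case exceeds that in the null case by at least $(1/12-o(1))/(2L)\ge1/(25L)$.

Independent trials can be made from one oracle. For each trial, draw a fresh uniform $\zeta'$ and multiply each label $y$ by $(-1)^{\ip{\omega}{\zeta'}}$. This makes the secret of the trial uniform, and it preserves the null case. Run $O(L^2)$ trials with the oracle, and as many with self-generated null samples. Comparing the two winning frequencies solves LPN.

All probabilities used are rational and computable in time $\poly(R,N,\log(1/\delta))$. They can be sampled within this time with a total error that is $o(1/L)$ per trial. The features and rewards are computable within the same bound.
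\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Given a large $n$, choose the least $b\equiv2\pmod4$ with $b^2\ge n$. LPN in dimension $n$ reduces to dimension $b^2$ by appending random coordinates with a known random secret.

Let $N$ be as in Lemma~\ref{lem:valid}, and let $\delta$ be the largest power of $2$ with $\delta^\gamma\le N^{-a_0-2}$. Then $\delta\le1/N\le\eta$ and $1/\delta=N^{O(1)}$. Moreover,
\[
B\le N^{a_0}\delta^{-2+\gamma}\le N^{-2}\delta^{-2}\le(1-\alpha)^2/\delta^2 .
\]
The learner's time is $N^{O(1)}=2^{O(b\log b)}\le2^{b^2/t}$. Theorem~\ref{thm:red} now solves LPN in time $2^{O(b\log b)}=2^{O(\sqrt n\log n)}$.
\end{proof}

\subsection{The lower bound for aggregated constraints}
\begin{proof}[Proof of Theorem~\ref{thm:agg}]
We use the usual argument for statistical queries \cite{Kearns}. Take the random instance of Section~\ref{hard}, with $\delta=\eta$ in its definition. Since $1/N\le\eta$, a learner that succeeds with accuracy $1/N$ identifies $\xi$ with probability at least $7/12$.

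Define a reference MDP by making all coins fair and all cipher strings uniform. It does not depend on the keys. For a fixed function $f(s,a,s')\in[-1,1]$, let $Y_f$ be its mean in the random instance minus its mean in the reference MDP, where $(s,a)\sim\mu$. Write $\|\cdot\|$ for the $L_2$ norm over the draw of the instance. We claim that
\begin{equation}\label{rms}
\|Y_f\|\le2^{-b^2/3}.
\end{equation}

By Minkowski's inequality it suffices to prove this conditionally on each group and action. A claim state in layer $L+1$ contributes at most $2^{-b^2}$. The only other contributions come from \emph{try} in a lottery group $(\ell,C)$. Regard $f$ there as a function of $x$ and the next state, and put $f_1(x)=(f(x,\oplus)-f(x,\ominus))/2$. The contribution is
\begin{equation}\label{two}
\frac{\varepsilon_\ell}2\,\E_x\big[F(x)f_1(x)\big]+\frac14\,\E_{x'}\Big[\E_x\big[h(x)f(x,x')\big]\prod_{i=1}^bz_i(x';\theta_\ell)\Big],
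\end{equation}
with $x$ and $x'$ uniform.

In the second term, $h$ is independent of $\theta_\ell$, and the inner expectation is bounded by $1$. The $2^{b^2}$ values of $\theta_\ell$ give distinct characters of $x'$. By Parseval's identity, this term has norm at most $2^{-b^2/2}$.

For the first term, note that $m_1=0$. Given the keys, the variables $F(x)-v(C)m_1(z)$ are therefore independent, centered and bounded by $2^{t+1}$. There are more than $2^{80b^2}$ of them. Their average against $f_1$ has norm at most $2^{t+1-40b^2}$.

It remains to bound $\E_x[m_1(z)f_1(x)]$. By Lemma~\ref{lem:mask}, $m_1(z)$ is a combination of monomials $z_U$ with $|U|\ge b$, whose coefficients have absolute sum at most $2^{40b+t}$. For each such $U$, \eqref{rs} shows that distinct $\zeta_\ell$ give distinct characters $x\mapsto z_U(x;\vartheta_\ell)$. So $\|\E_x[z_Uf_1]\|\le2^{-b^2/2}$. The norm of \eqref{two} is thus at most
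\[
2^{-b^2/2}+2^{t+1-40b^2}+2^{40b+t-b^2/2}\le2^{-b^2/3},
\]
which proves \eqref{rms}.

Now suppose that $m$ and $1/\tau$ are at most $2^{b^2/9}$. Fix the learner's random choices, and answer every column with its coefficients in the reference MDP. The columns chosen and the policy returned are then independent of the instance. Each coefficient in \eqref{agg} is the mean of a function of $(s,a,s')$ bounded by $2$. By \eqref{rms} and Chebyshev's inequality, the probability that some answer is wrong by more than $\tau$ is at most
\[
4m(k+1)\,2^{-2b^2/3}\tau^{-2}\le4(k+1)2^{-b^2/3}=o(1).
\]
Consider the oracle that gives the reference answer whenever it is within tolerance, and the true answer otherwise. It is valid, and against it the learner identifies $\xi$ with probability at most $1/2+o(1)<7/12$. Finally, $\log N=O(b\log b)$ gives $b^2=\Omega((\log N/\log\log N)^2)$.
\end{proof}

\subsection{The upper bound for sampled constraints}
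\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
This adapts the constraint sampling argument of \cite{CS}. Put $H=1/(1-\alpha)$ and $\tau=\delta/(8\kappa^2d^2H^2)$. Draw $n_0$ states $s_i$ from $c$, and $B$ successors for each of them and each action. Let $\hat T$ be the resulting empirical Bellman operator at the sampled pairs. Solve
\[
\min_{r\in\chi}\ \sum_{i,a}(\Phi r)(s_i,a)\quad\text{s.t.}\quad(\Phi r)(s_i,a)\ge(\hat T\Phi r)(s_i,a)-\tau\quad\text{for all }i,a .
\]
With one auxiliary variable for the maximum at each successor, this is a linear program of polynomial size. Let $\hat r$ be a solution, let $\hat Q=\Phi\hat r$, and output a policy $\hat u$ that is greedy for $\hat Q$.

Choose $n_0$ and $B$ of order $k^3\tau^{-2}\log(kd/\tau)$. With probability at least $2/3$, the following statements hold for all $r\in\chi$.
\begin{itemize}
\item $|\hat T\Phi r-T\Phi r|\le\tau$ at every sampled pair.
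\item The averages of $\Phi r$ and of $(T\Phi r-\Phi r)_+$ over the sampled pairs are within $\tau$ of their means under $\mu$.
\end{itemize}
Indeed, the functions being averaged are bounded by $3k$, and are $2k$-Lipschitz in $r$ for the maximum norm. So Hoeffding's inequality and a union bound over a grid of mesh $\tau/(8k)$ suffice.

On this event $r^*$ is feasible. Put $D=Q^*-\hat Q$ and $e=(T\hat Q-\hat Q)_+$. Optimality of $\hat r$ gives $\mu^\top D\ge-2\tau$, and its feasibility gives $\mu^\top e\le3\tau$.

Let $P$ be the transition matrix on state-action pairs when the next action is optimal. Then $D\le e+\alpha PD$, and so $D\le\sum_{j\ge0}\alpha^jP^je$. Assumption~\ref{cov} gives $\mu^\top P^j\le\kappa d\,\mu^\top$ for every $j$. Hence $\mu^\top D_+\le3\kappa dH\tau$, and
\[
\mu^\top|D|=2\mu^\top D_+-\mu^\top D\le8\kappa dH\tau .
\]
Since $\hat u$ is greedy, $J^*(s)-Q^*(s,\hat u(s))\le\sum_a|D(s,a)|$. When $\hat u$ is started from $c$, the law of the state at every time is at most $\kappa c$. Summing the discounted gaps along the trajectory gives
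\[
c^\top(J^*-J_{\hat u})\le\kappa dH\,\mu^\top|D|\le8\kappa^2d^2H^2\tau=\delta .\qedhere
\]
\end{proof}

\end{document}
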